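# Consistency and Inconsistency of the Graphical Lasso without Irrepresentability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graphical lasso for estimating a $p\times p$ precision matrix of bounded degree and bounded eigenvalues from $n$ Gaussian samples. Nodewise methods estimate such a matrix consistently as soon as $n\gg\log p$. The known guarantees for the graphical lasso require either $n\gg p\log p$ or an irrepresentability condition. In this paper, we show that this discrepancy is a property of the estimator, and we relate it to the volume growth of the graph. For every $\varepsilon>0$, we construct models of bounded degree and bounded eigenvalues on which the graphical lasso with $p^{1-\varepsilon}$ samples makes a constant error in some entry, simultaneously for all values of the regularization parameter. Conversely, we bound the error in terms of a discounted count of the vertices around each node, with no incoherence assumption. On graphs of subexponential growth, including lattices, the bound gives the optimal rate $\sqrt{\log p/n}$. On arbitrary graphs it gives entrywise consistency from $p^{1-c}$ samples, where $c>0$ depends on the degree and eigenvalue bounds.

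## I. Introduction

A Gaussian graphical model (GGM) encodes conditional independence in the zero pattern of its precision matrix. The standard estimator of this matrix in high dimensions is the $\ell_1$-penalized maximum likelihood estimator, or graphical lasso [1]–[3]. It is the solution of one convex program, it is always positive definite, and it is routinely applied when the number of variables $p$ far exceeds the number of samples $n$.

This paper concerns the most basic high-dimensional class, in which the graph has bounded degree and the eigenvalues of the precision matrix are bounded above and below. Nodewise methods solve the estimation problem on this class. For example, CLIME [4] has error $O(\sqrt{\log p/n})$ both entrywise and in spectral norm; see also [5], [6]. This rate cannot be improved even for diagonal matrices.

Two kinds of guarantee are available for the graphical lasso. The first, due to Rothman, Bickel, Levina and Zhu [7] (see also [8]), needs no further assumption and bounds the Frobenius error by $O(\sqrt{p\log p/n})$. It is uninformative when $p>n$, a limitation discussed in [5], [9]. The second, due to Ravikumar, Wainwright, Raskutti and Yu [10], gives the entrywise rate $\sqrt{\log p/n}$. It assumes an irrepresentability condition on the Hessian of the log-likelihood, together with row-sum bounds on the covariance matrix and on the inverse of a block of the Hessian.

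Meinshausen [11] showed with four variables that, without a condition of this kind, the graphical lasso can select false edges at every sample size. In that example the weights of the false edges still tend to zero, so estimation is consistent and thresholding removes them. Further failures have been observed experimentally for strongly correlated or ill-conditioned models [12], [13]. Nonconvex penalties avoid the incoherence assumption [14], but they define a different estimator. To our knowledge, the following question has remained open:

*For $p\gg n$, do bounded degree and bounded eigenvalues suffice for a suitably tuned graphical lasso to be consistent, entrywise or in spectral norm?*

We show that the answer is no. For every $\varepsilon>0$ there are models in this class on which $p^{1-\varepsilon}$ samples do not suffice, even if an oracle chooses the regularization parameter after seeing the data. Hence the exponent of $p$ in the sample requirement of [7] cannot be reduced, even when only entrywise accuracy is sought. For regularization parameters of the usual order, the estimator assigns a constant weight to a false edge, and no threshold recovers the graph.

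We also show that such a failure requires exponential volume growth. The entrywise error is $O(\lambda+\lambda^2\Gamma)$, where $\lambda$ is the regularization parameter and $\Gamma$ is an exponentially discounted count of the vertices around a node. Irrepresentability is therefore unnecessary for optimal estimation on lattices and on all other graphs of subexponential growth. On general bounded-degree graphs, the bound reduces the sample size needed for entrywise consistency from $p\log p$ to $p^{1-c}$.

The paper is organized as follows. Section II reviews the estimator and its optimality conditions. Section III constructs the hard models. Section IV states the upper and lower bounds, and Section V concludes. The proofs of the theorems are in the appendices.

**Notation.** For a matrix $A$, we write $A_i$ for its $i$th row, regarded as a column vector. The largest absolute entry, the spectral norm and the Frobenius norm are $\|A\|_{\max}$, $\|A\|_2$ and $\|A\|_F$. The row-sum norm is $\|A\|_{\mathrm{row}}:=\max_i\|A_i\|_1$, and it dominates $\|A\|_2$ when $A$ is symmetric. We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The letter $C$ denotes a positive constant that may change from line to line, and whose permitted dependence is stated in each proof.

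## II. Background

### A. Gaussian Graphical Models

Let the rows of $X\in\mathbb R^{n\times p}$ be independent samples from $N(0,\Sigma)$. Let $K=\Sigma^{-1}$, and let $\widehat\Sigma=X^TX/n$. The graph of the model joins $i\ne j$ whenever $K_{ij}\neq0$. For $d\ge2$ and $\kappa\ge1$, let $\mathcal K(p,d,\kappa)$ be the set of $p\times p$ precision matrices with maximum degree at most $d$ and eigenvalues in $[1/\kappa,\kappa]$. Every such matrix has $\|K\|_{\mathrm{row}}\le\kappa\sqrt{d+1}$.

By [10, Lemma 1], for $0<u<40$,
$$P\left(|\widehat\Sigma_{ij}-\Sigma_{ij}|>u\sqrt{\Sigma_{ii}\Sigma_{jj}}\right)\le4e^{-nu^2/3200}.$$
Hence, if $n\ge10\log p$, then with probability at least $1-4p^{-2}$,
$$|\widehat\Sigma_{ij}-\Sigma_{ij}|\le120\sqrt{\Sigma_{ii}\Sigma_{jj}\log p/n}\qquad\text{for all } i,j.\tag{1}$$

### B. Penalized Maximum Likelihood Estimation for GGMs

Let $S\succeq0$ have positive diagonal, and let $\lambda>0$. Define
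$$\widehat K(S,\lambda):=\arg\min_{\Theta\succ0}\ \langle S,\Theta\rangle-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|+\omega\lambda\operatorname{tr}\Theta.$$
The graphical lasso is $\widehat K_\lambda:=\widehat K(\widehat\Sigma,\lambda)$. The constant $\omega\in\{0,1\}$ determines whether the diagonal is penalized. Our results hold for either choice.

The minimizer exists and is unique [10, Lemma 3]. It is continuous in $(S,\lambda)$, being the unique minimizer of a convex objective that depends continuously on these parameters. With $\widehat W:=\widehat K^{-1}$, it is characterized by
$$\widehat W=S+\lambda Z,\qquad Z_{ii}=\omega,\qquad|Z_{ij}|\le1,\qquad Z_{ij}=\operatorname{sign}\widehat K_{ij}\ \text{ if } i\neq j \text{ and }\widehat K_{ij}\ne0.\tag{2}$$

Throughout the paper we write
$$D:=\widehat K-K,\qquad\Delta:=\widehat W-\Sigma,\qquad Q:=D\widehat WD\succeq0.$$
Direct multiplication gives the exact identities
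$$\Delta=-\widehat WD\Sigma,\qquad D=-\widehat K\Delta K=-K\Delta K+Q,\qquad Q=-D\Delta K.\tag{3}$$
When $\lambda$ dominates the sampling error, (2) shows that $\Delta$ and $K\Delta K$ have entries of order $\lambda$. A larger entrywise error can therefore only come from $Q$, that is, from rows of $D$ that contain many small false edges.

## III. A Family of Hard Models

We construct a layered model in which the number of false edges at a vertex is multiplied by a fixed factor from each layer to the next.

### A. A Character Sum

Fix an odd integer $\ell\ge37$ and set
$$s=2^\ell,\qquad q=s^2,\qquad b=(q-1)/3,\qquad k=2^{-24}q.$$
Then $2k\le b\le k^{3/2}$. Let $\mathbb F$ be the field with $q$ elements, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\mathcal A$ be the group of the $b$ nonzero cubes in $\mathbb F$, and define
$$f(x):=\sum_{a\in\mathcal A}\chi(ax).$$
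Orthogonality of characters gives $\sum_xf(x)=0$ and $\sum_xf(x)^2=qb$. The following evaluation is classical in the theory of two-weight codes [15].

**Lemma 1.** *We have $f(0)=b$, $f(x)=(2s-1)/3$ for $x\in\mathcal A$, and $f(x)=-(s+1)/3$ for all other $x$.*

*Proof.* Since $\ell$ is odd, $3$ divides $s+1$. Thus $\mathcal A$ is a union of $(s+1)/3$ cosets of $\mathbb F_s^*$. The subfield $\mathbb F_s$ is its own orthogonal complement under the trace form. For $x\ne0$, the coset $a\mathbb F_s^*$ therefore contributes $s\,\mathbf 1[ax\in\mathbb F_s]-1$ to $f(x)$. The indicator equals one for exactly one of the cosets if $x\in\mathcal A$, and for none otherwise. ∎

The property we need is that $f$ has mean zero, while $\operatorname{sign}f$ has mean $(1-b)/q\approx-1/3$.

### B. The Layered Precision Matrix

Fix a depth $h\ge1$. For $t=0,\dots,h$, level $t$ consists of *left* vertices and *right* vertices,
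$$\mathcal L_t=\{(a_{t+1},\dots,a_h;\,x)\},\qquad\mathcal R_t=\{(a_{t+1},\dots,a_h;\,x;\,c_1,\dots,c_t)\},$$
where $a_r\in\mathcal A$, $x\in\mathbb F$ and $c_r\in\{1,\dots,k\}$. We call $(a_{t+1},\dots,a_h)$ the *address* of a vertex, $x$ its *position*, and $c_1,\dots,c_t$ its *copy indices*. The total number of vertices is $N_h\le4qb^h$.

For $t<h$, define $U_t\in\mathbb R^{\mathcal L_{t+1}\times\mathcal L_t}$ and $V_t\in\mathbb R^{\mathcal R_{t+1}\times\mathcal R_t}$ by
$$U_t\big[(\mathbf a;x'),\,(a,\mathbf a;x)\big]=\frac{\chi(ax')}{q},\qquad V_t\big[(\mathbf a;x';\mathbf c,c),\,(a,\mathbf a;x;\mathbf c)\big]=\frac{\chi(ax')}{q\sqrt k},$$
with all other entries zero. Here $\mathbf a=(a_{t+2},\dots,a_h)$ and $\mathbf c=(c_1,\dots,c_t)$.

Orthogonality of characters gives $U_{t+1}U_t=0$ and $V_{t+1}V_t=0$. The matrices $U_t^TU_t$ and $U_tU_t^T$ vanish between different addresses. Between positions $x,y$ at a common address,
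$$(qU_t^TU_t)_{xy}=1,\qquad(qU_tU_t^T)_{xy}=f(x+y).\tag{4}$$
In particular, $U_t^TU_t$ and $V_t^TV_t=U_t^TU_t\otimes I$ are orthogonal projections.

Let $U$ be the square matrix on all left vertices whose $(t+1,t)$ block is $U_t$ and whose other blocks are zero. Define $V$ likewise. A *seed* is a pair in $\mathcal L_0\times\mathcal R_0$ with equal addresses, and $E$ denotes the indicator matrix of the seeds. For $0<\gamma\le q^{-4}$, set
$$K^{(h)}=\begin{bmatrix}K_{LL}&K_{LR}\\K_{RL}&K_{RR}\end{bmatrix}:=\begin{bmatrix}I-\frac14(U+U^T)&\gamma E\\\gamma E^T&I-\frac14(V+V^T)\end{bmatrix}.$$
Since $U$ and $V$ are partial isometries with square zero, $\|U+U^T\|_2=\|V+V^T\|_2=1$. Also $\|E\|_2=q$. Consequently, for every $h$:

- the eigenvalues of $K^{(h)}$ lie in $[1/2,3/2]$;
- its maximum degree is at most $(b+k+1)q\le q^2$;
- $\|K^{(h)}\|_{\mathrm{row}}\le3q$.

### C. Symmetries

Let $\mathcal G$ be the group of signed permutation matrices generated by the following operations, for $0\le r\le h$.

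1. *Translation by $z\in\mathbb F$.* Replace $x$ by $x+z$ on level $r$, and multiply each coordinate on a level $t<r$ by $\chi(a_rz)$.
2. *Scaling by $\zeta\in\mathcal A$.* Replace $x$ by $\zeta x$ on level $r$, and replace $a_r$ by $\zeta^{-1}a_r$ on all levels $t<r$.
3. *Relabeling of copies, for $r\ge1$.* Apply one permutation of $\{1,\dots,k\}$ to $c_r$ at all right vertices on levels $t\ge r$.

The first two operations act on both sides at once. Substitution in the definitions shows that $K^{(h)}$ is *invariant*, meaning that $gK^{(h)}g^T=K^{(h)}$ for all $g\in\mathcal G$. Its inverse is then invariant as well. Ignoring signs, $\mathcal G$ acts transitively on each $\mathcal L_t$ and each $\mathcal R_t$.

Let $\Omega$ be the set of vertex pairs whose levels differ by at most one and whose addresses agree in every coordinate that both possess. This set contains the diagonal and is preserved by $\mathcal G$. Each vertex has at most $q^2$ left partners and at most $q^2k^h$ right partners in $\Omega$. Moreover,
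$$(i,j)\notin\Omega\quad\Longrightarrow\quad\text{some } g\in\mathcal G\text{ satisfies }(gMg^T)_{ij}=-M_{ij}\text{ for every matrix }M.\tag{5}$$
Indeed, if the two addresses have coordinates $a_r\ne a_r'$, translate at level $r$ by some $z$ with $\chi((a_r+a'_r)z)=-1$. If the levels are $t$ and $t'\ge t+2$, translate at level $t+1$ by some $z$ with $\chi(a_{t+1}z)=-1$. In particular, invariant matrices vanish outside $\Omega$.

Informally, the construction works as follows. By (2), the seeds force $\Delta/\lambda\approx1$ between the two sides of level $0$. A nonzero mean on level $t$ pushes the corresponding entries on level $t+1$ toward a large multiple of $f$. The constraint $|Z_{ij}|\le1$ clips this pattern to $\pm\operatorname{sign}f$, which again has nonzero mean. The process thus reaches level $h$, where each left vertex has $qk^h$ false edges to the right side.

## IV. Analysis

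### A. Upper Bound: The Role of Volume Growth

For $K\in\mathcal K(p,d,\kappa)$, let $\operatorname{dist}$ denote graph distance and define
$$\alpha:=\frac1{2\kappa^2\sqrt{d+1}},\qquad\Gamma:=\max_i\sum_je^{-\alpha\operatorname{dist}(i,j)}.$$
The first result is deterministic.

**Theorem 1 (Error bound without irrepresentability).** *There are constants $c,C>0$, depending only on $d$ and $\kappa$, with the following property. If $K\in\mathcal K(p,d,\kappa)$, $\|S-\Sigma\|_{\max}\le\lambda/2$ and $\lambda^2\Gamma\le c$, then*
$$\|\widehat K(S,\lambda)-K\|_{\max}\le C(\lambda+\lambda^2\Gamma),\qquad\|\widehat K(S,\lambda)-K\|_{\mathrm{row}}\le C\lambda\Gamma.$$

The proof is given in Appendix A. It localizes the usual basic inequality by means of exponential weights, a device due to Combes and Thomas [16].

*Remarks:*

1) By (1), the choice $\lambda=240\kappa\sqrt{\log p/n}$ satisfies $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda/2$ with probability at least $1-4p^{-2}$.

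2) Suppose every ball of radius $r$ has at most $v(r)$ vertices, where $\log v(r)=o(r)$. Then $\Gamma\le\sum_rv(r)e^{-\alpha r}$ is bounded independently of $p$. For $n\ge C\log p$, the graphical lasso therefore attains the rate $\sqrt{\log p/n}$ in the entrywise, spectral and row-sum norms.

3) In any graph of maximum degree $d$, at most $d^r$ vertices lie at distance $r$ from a given vertex. Splitting the sum at $r=\lfloor\log_dp\rfloor$ gives $\Gamma\le Cp^{1-\alpha/\log d}$. Entrywise consistency thus holds on all of $\mathcal K(p,d,\kappa)$ when $n\gg p^{1-\alpha/\log d}\log p$.

### B. Lower Bound: Inconsistency for Every Regularization Parameter

The main result shows that a sample size polynomial in $p$, as in Remark 3, is necessary.

**Theorem 2 (Inconsistency).** *For every $\varepsilon\in(0,1/2)$ there are positive constants $d,\kappa,c,A,\lambda_1,p_0$ with the following property. For each $p\ge p_0$ there is a matrix $K\in\mathcal K(p,d,\kappa)$, whose nonzero entries all have magnitude at least $c$, such that for every $n\in[p^\varepsilon,p^{1-\varepsilon}]$ the following statements hold with probability at least $1-1/p$.*

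*(a) For all $\lambda>0$,*
$$\|\widehat K_\lambda-K\|_2\ \ge\ \|\widehat K_\lambda-K\|_{\max}\ \ge\ c.$$

*(b) For all $\lambda\in[A\sqrt{\log p/n},\,\lambda_1]$, there are a non-edge $(i,i')$ and an edge $(j,j')$ such that*
$$(\widehat K_\lambda)_{ii'}\ge c\qquad\text{and}\qquad(\widehat K_\lambda)_{ii'}>|(\widehat K_\lambda)_{jj'}|.$$

The proof is given in Appendix B.

*Remarks:*

1) One event covers all values of $\lambda$. Part (a) therefore applies to cross-validation and to every other data-dependent tuning rule. On the same models, CLIME [4] is consistent whenever $n\gg\log p$.

2) Part (b) shows that the failure is not confined to the diagonal. In the stated range of $\lambda$, no threshold applied to the entries of $\widehat K_\lambda$ recovers the graph, although every true edge has constant strength.

3) For fixed $d$ and $\kappa$, the worst-case sample size needed for entrywise consistency is at most a power of $p$ strictly below one, by Theorem 1. By Theorem 2, this power approaches one as $d$ and $\kappa$ grow. In particular, the $\varepsilon$ in Theorem 2 cannot be removed.

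4) The theorem concerns the standard estimator of Section II-B, with one penalty level and the sample covariance as input. It makes no claim about weighted penalties or standardized data. The degree bound is very large, and we have not tried to optimize it.

## V. Conclusion

Bounded degree and bounded eigenvalues do not make the graphical lasso consistent when $p\gg n$. In the worst case it needs nearly as many samples as variables, whereas nodewise methods need logarithmically many. In our examples, the shrinkage of many true edges is transmitted through false edges and accumulates at a few vertices. Subexponential volume growth rules this out, and under that assumption the graphical lasso attains the optimal rate without irrepresentability.

## References

[1] M. Yuan and Y. Lin, "Model selection and estimation in the Gaussian graphical model," *Biometrika*, vol. 94, 2007.

[2] O. Banerjee, L. El Ghaoui, and A. d'Aspremont, "Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data," *J. Mach. Learn. Res.*, vol. 9, 2008.

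[3] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, 2008.

[4] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[5] T. Sun and C.-H. Zhang, "Sparse matrix inversion with scaled lasso," *J. Mach. Learn. Res.*, vol. 14, 2013.

[6] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Ann. Statist.*, vol. 43, 2015.

[7] A. Rothman, P. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Stat.*, vol. 2, 2008.

[8] C. Lam and J. Fan, "Sparsistency and rates of convergence in large covariance matrix estimation," *Ann. Statist.*, vol. 37, 2009.

[9] J. Janková and S. van de Geer, "Inference in high-dimensional graphical models," arXiv:1801.08512, 2018.

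[10] P. Ravikumar, M. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Stat.*, vol. 5, 2011.

[11] N. Meinshausen, "A note on the Lasso for Gaussian graphical model selection," *Statist. Probab. Lett.*, vol. 78, 2008.

[12] O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela, "On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation," *BMC Bioinformatics*, vol. 17, 2016.

[13] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020.

[14] P.-L. Loh and M. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[15] R. Calderbank and W. M. Kantor, "The geometry of two-weight codes," *Bull. London Math. Soc.*, vol. 18, 1986.

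[16] J.-M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[17] D. Witten, J. Friedman, and N. Simon, "New insights and faster computations for the graphical lasso," *J. Comput. Graph. Statist.*, vol. 20, 2011.

[18] R. Mazumder and T. Hastie, "Exact covariance thresholding into connected components for large-scale graphical lasso," *J. Mach. Learn. Res.*, vol. 13, 2012.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

[20] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[21] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, vol. 17, 2016.

[22] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

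## Appendix A. Proof of Theorem 1

Constants in this appendix depend only on $d$ and $\kappa$. Fix a vertex $o$, and let $w_i=e^{-\alpha\operatorname{dist}(o,i)}$ and $\Phi=\operatorname{diag}(w)$. We first show that
$$u^T\Phi\Sigma u\ge\frac{u^T\Phi u}{8\kappa^3}\qquad\text{for all }u.\tag{6}$$
It suffices to work on the connected component of $o$, where $\Phi$ is invertible. Let $M=\Phi^{1/2}K\Phi^{-1/2}$. Then $|M_{ij}-K_{ij}|\le\alpha|K_{ij}|$, so $\|M-K\|_2\le\alpha\|K\|_{\mathrm{row}}\le1/(2\kappa)$. Hence $x^TMx\ge\|x\|_2^2/(2\kappa)$ for all $x$, and $\|M\|_2\le2\kappa$. Taking $x=M^{-1}y$ gives $y^TM^{-1}y\ge\|y\|_2^2/(8\kappa^3)$. For $y=\Phi^{1/2}u$, this is (6).

Write $Q$ as a sum of matrices $uu^T$. Then (3) and (6) give
$$\sum_iw_i\sum_jD_{ij}\Delta_{ij}=-\operatorname{tr}(\Phi Q\Sigma)\le-\frac1{8\kappa^3}\sum_iw_iQ_{ii}.\tag{7}$$

By (2), $\|\Delta\|_{\max}\le3\lambda/2$, and $D_{ij}\Delta_{ij}\ge\lambda|D_{ij}|/2$ whenever $K_{ij}=0$. Let $\bar\kappa=\max_j\widehat K_{jj}$. The Cauchy–Schwarz inequality gives $D_{ij}^2\le(D_i^T\widehat WD_i)\widehat K_{jj}\le Q_{ii}\bar\kappa$. Therefore
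$$\sum_jD_{ij}\Delta_{ij}\ \ge\ \frac\lambda2\|D_i\|_1-2\lambda(d+1)\sqrt{Q_{ii}\bar\kappa}\ \ge\ \frac\lambda2\|D_i\|_1-\frac{Q_{ii}}{16\kappa^3}-C\lambda^2\bar\kappa.$$
Substituting in (7), we obtain
$$\sum_iw_i\left(\frac{Q_{ii}}{16\kappa^3}+\frac\lambda2\|D_i\|_1\right)\le C\lambda^2\bar\kappa\,\Gamma.$$
Keep only the term $i=o$. Since $o$ is arbitrary and $Q\succeq0$,
$$\|Q\|_{\max}\le C\lambda^2\Gamma\bar\kappa,\qquad\|D\|_{\mathrm{row}}\le C\lambda\Gamma\bar\kappa.$$
By (3), $\|D\|_{\max}\le C\lambda+C\lambda^2\Gamma\bar\kappa$. In particular, $\bar\kappa\le\kappa+C\lambda+C\lambda^2\Gamma\bar\kappa$. Since $\Gamma\ge1$, this forces $\bar\kappa\le C$ when $\lambda^2\Gamma$ is sufficiently small. Both bounds follow. ∎

## Appendix B. Proof of Theorem 2

The proof uses three lemmas. The first two concern a single block $K=K^{(h)}$. Call a matrix $M$ *$\beta$-invariant* if $\|gMg^T-M\|_{\max}\le\beta$ for all $g\in\mathcal G$. Set $\xi:=q^{-3}$.

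The first lemma is deterministic. It describes any nearly invariant solution that is close to $K$ in spectral norm.

**Lemma 2.** *There are $\delta\in(0,1/(2q)]$ and an integer $h_0\ge1$, depending only on $q$, such that the following holds for $h\ge h_0$. Suppose that*
$$\lambda^2k^h\le\delta^2,\qquad\lambda\le\delta\gamma,\qquad\|S-\Sigma\|_{\max}\le\xi\lambda.$$
*Suppose also that, for $\widehat K=\widehat K(S,\lambda)$, we have $\|D\|_2\le1/4$ and $\widehat W$ is $\xi\lambda$-invariant. Then:*

*(i) $\|D\|_2\le1/8$, and $|Z_{ij}|\le1/2$ for all $(i,j)\notin\Omega$;*

*(ii) $0<\widehat K_{jj'}<2\gamma$ for every seed $(j,j')$, and $\widehat K_{ii'}\ge\lambda^2k^h-18q^2\lambda$ for some distinct $i,i'\in\mathcal L_h$.*

The second lemma shows that sampling noise nearly preserves the symmetries. Call $(S,\lambda)$ *tame* if $\widehat K(S,\lambda)$ is defined, vanishes outside $\Omega$, and has $\|D\|_2\le1/4$. Let $S_\tau=(1-\tau)\Sigma+\tau\widehat\Sigma$, where both matrices refer to the block.

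**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds if $N_h\le p$ and $\max(2q^2k^h,10\log p)\le n\le p$. With probability at least $1-2p^{-2}$, the matrix $\widehat W(S_\tau,\lambda)$ is $C_1\sqrt{\log p/n}$-invariant for all $\lambda\in(0,1]$ and $\tau\in[0,1]$ such that $(S_\tau,\lambda)$ is tame.*

The third lemma shows that a small penalty overfits on isolated variables.

**Lemma 4.** *Fix $\varepsilon\in(0,1/2)$ and $\sigma>0$. Suppose that a $p$-dimensional model has at least $p/2$ isolated variables of variance $\sigma^2$, and that $p^\varepsilon\le n\le p^{1-\varepsilon}$. Let*
$$\lambda_0:=\frac{\sigma^2\sqrt\varepsilon}8\sqrt{\frac{\log p}n}.$$
*If $p$ is sufficiently large, then with probability at least $1-10p^{-2}$,*
$$\|\widehat K_\lambda-K\|_{\max}\ge c_0/\sigma^2\qquad\text{for all }\lambda\in(0,\lambda_0],$$
*where $c_0>0$ is an absolute constant.*

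These lemmas are proved in Appendices C, E and F.

*Proof of Theorem 2.* Choose the following constants in order. All of them depend only on $\varepsilon$.

- Take $\ell$ so large that $k\ge b^{1-\varepsilon/2}$, and take $\delta,h_0$ from Lemma 2.
- Set $\gamma=\min\{q^{-4},\delta^2/(8k)\}$.
- Set $\lambda_1=\min\{\delta\gamma,\ \delta k^{-h_0/2},\ \delta^2/(36q^2k)\}$.
- Take $\sigma\ge2$ so large that $A:=\sigma^2\sqrt\varepsilon/8$ satisfies $\xi A\ge\max\{240\sigma,C_1\}$.

Then $\lambda_0=A\sqrt{\log p/n}$, and $n^{-1/2}\le\lambda_0\le\lambda_1$ for large $p$. Let $H$ be the largest integer with $N_1+\dots+N_H\le p/2$, and define the $p\times p$ matrix
$$K=\operatorname{diag}\big(K^{(1)},\dots,K^{(H)},\,\sigma^{-2}I\big).$$
It belongs to $\mathcal K(p,q^2,\sigma^2)$, and its nonzero entries are bounded away from zero. Maximality of $H$ gives $b^H\ge p/(16qb)$. Since $k^H\ge(b^H)^{1-\varepsilon/2}$ and $n\le p^{1-\varepsilon}$, we have $\lambda_0^2k^H\ge1$ for large $p$.

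We work on the intersection of (1), the event of Lemma 4, and the events of Lemma 3 for all $h\le H$ with $2q^2k^h\le n$. As $H\le\log p$, this intersection has probability at least $1-1/p$ for large $p$.

By (1), $|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\xi\lambda_0$ whenever $i$ lies in one of the blocks $K^{(h)}$ and $j$ is arbitrary. For $\lambda\ge\lambda_0$, each such block therefore decouples: solving the problem separately on the block and on its complement gives a matrix that satisfies (2). This is the screening rule of [17], [18].

*Case 1: $\lambda<\lambda_0$.* Lemma 4 gives (a).

*Case 2: $\lambda_0\le\lambda\le\lambda_1$.* Let $h$ be the largest integer with $\lambda^2k^h\le\delta^2$. Then $h_0\le h\le H$, $\lambda^2k^h>\delta^2/k$, and $2q^2k^h\le2q^2\delta^2n\le n$. We restrict attention to this block and verify the hypotheses of Lemma 2 by two continuity arguments.

First consider the population problems $(\Sigma,\lambda')$ for $0<\lambda'\le\lambda$. By uniqueness, their solutions are invariant, so they vanish outside $\Omega$. By (2), $D\to0$ as $\lambda'\to0$. By Lemma 2(i), the continuous function $\lambda'\mapsto\|D\|_2$ takes no value in $(1/8,1/4]$. Hence $(\Sigma,\lambda)$ is tame.

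Next consider the set of $\tau\in[0,1]$ for which $(S_\tau,\lambda)$ is tame. It contains $0$ and is closed. At any of its points, Lemma 3 shows that $\widehat W$ is $\xi\lambda$-invariant, so Lemma 2(i) applies. For nearby values of $\tau$, continuity gives $\|D\|_2<1/4$ and $|Z_{ij}|<1$ outside $\Omega$. By (2), these values are also tame. The set is thus also relatively open, and it equals $[0,1]$.

Lemma 2(ii) now applies at $\tau=1$. It gives distinct $i,i'\in\mathcal L_h$, which are nonadjacent, with
$$(\widehat K_\lambda)_{ii'}\ge\frac{\delta^2}k-18q^2\lambda_1\ge\frac{\delta^2}{2k}\ge4\gamma.$$
Every seed is a true edge with estimated weight in $(0,2\gamma)$. This proves (b), and hence (a) in this range.

*Case 3: $\lambda>\lambda_1$.* Consider the block $K^{(1)}$, whose size $N_1$ is a constant. Suppose that on this block $\|D\|_{\max}<\min\{\gamma,\lambda_1/(16N_1)\}$. The estimate at a seed is then positive, so (2) gives $\Delta_{jj'}\ge\lambda-\xi\lambda_0\ge\lambda_1/2$ there. On the other hand, $\|D\|_2<\lambda_1/16$, so (3) gives $\|\Delta\|_2\le8\|D\|_2<\lambda_1/2$. This contradiction proves (a). ∎

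## Appendix C. Proof of Lemma 2

The central step is the following statement about approximate optimality conditions on the left–right block. Put $\eta:=1/s$.

**Lemma 5.** *Let $Y$ be the left–right block of an invariant matrix, and let $G=K_{LL}YK_{RR}$. Suppose that:*

*(A) $\|Y\|_{\max}\le1+\eta$, and $Y_{ij}\ge1-\eta$ on the seeds;*

*(B) at every left–right pair $(i,j)$ that is not a seed, either $|G_{ij}|\le\eta$, or there is $\varsigma\in\{\pm1\}$ with $\varsigma Y_{ij}\ge1-\eta$ and $\varsigma G_{ij}\le\eta$.*

*Then $|G_{ij}|\le\eta$ on $\mathcal L_h\times\mathcal R_{h-1}$. On $\mathcal L_h\times\mathcal R_h$, the entry of $G$ between positions $x$ and $y$ equals $g_h(x+y)$, for a function $g_h$ that satisfies*
$$|g_h(x)|\le1+\eta+\frac{|f(x)|}{\sqrt k},\qquad\Big|\sum_xg_h(x)\Big|\ge0.3\,q.$$

Lemma 5 is proved in Appendix D.

*Proof of Lemma 2.* Constants $C$ depend only on $q$, and in particular not on $h$, $\gamma$ or $\delta$. We take $\delta$ small and $h_0$ large relative to them. The eigenvalues of $\widehat W$ lie in $[1/2,4]$, and those of $\Sigma$ lie in $[1/2,2]$. By (2), $\|\Delta\|_{\max}\le(1+\xi)\lambda\le2\lambda$. Since $\Sigma$ is invariant, $\Delta$ is $\xi\lambda$-invariant.

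*Step 1: support.* For $(i,j)\notin\Omega$, (5) gives $\Sigma_{ij}=0$ and $|\widehat W_{ij}|\le\xi\lambda/2$. Hence $|Z_{ij}|\le3\xi/2\le1/2$. It follows that $\widehat K$ and $D$ vanish outside $\Omega$.

*Step 2: degrees of right vertices.* By (3), $-\langle D,\Delta\rangle=\operatorname{tr}(D\widehat WD\Sigma)\ge\|D\|_F^2/4$. By (2), $D_{ij}\Delta_{ij}\ge0$ wherever $K_{ij}=0$. Thus
$$\|D\|_F^2/4\le2\lambda\sum_{K_{ij}\ne0}|D_{ij}|\le2\lambda\sqrt{(q^2+1)N_h}\,\|D\|_F,$$
and so $\|\Delta\|_F^2\le64\|D\|_F^2\le C\lambda^2b^h$.

At a false edge of $\widehat K$ we have $|\Delta_{ij}|\ge(1-\xi)\lambda$. Every pair in its $\mathcal G$-orbit then has an entry of $\Delta$ of magnitude at least $\lambda/2$. The union of these orbits therefore contains at most $Cb^h$ pairs. By transitivity, all vertices of $\mathcal R_t$ have the same degree in this union, and $|\mathcal R_t|\ge k^h$. So a row of $D$ indexed by a right vertex has at most $q^2+1+C(b/k)^h\le Ck^{h/2}$ nonzero entries.

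*Step 3: norms.* The identity $D=-\widehat K\Delta K$ gives
$$|D_{ij}|\le6q\lambda\,(3q+\|D_i\|_1)\qquad\text{for all }i,j.\tag{8}$$
For a right vertex $j$, sum (8) over the nonzero entries of row $j$. Since $\lambda k^{h/2}\le\delta$, we get $\|D_j\|_1\le C\delta(3q+\|D_j\|_1)$. For small $\delta$, this and (8) yield
$$\|D_j\|_1\le C\delta,\qquad\max_i|D_{ji}|\le C\lambda\qquad(j\text{ a right vertex}).\tag{9}$$

For a left vertex $i$, apply (9) to its right partners in $\Omega$ and (8) to its left partners. This gives $\|D_i\|_1\le C\lambda k^h+C\lambda(3q+\|D_i\|_1)$, so $\|D_i\|_1\le C\lambda k^h$. By (8),
$$|D_{ii'}|\le C(\lambda+\lambda^2k^h)\qquad(i,i'\text{ left vertices}).\tag{10}$$

The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Therefore $\|D_{LL}\|_2\le C\delta$, $\|D_{RR}\|_2\le C\delta$, and $\|D_{LR}\|_2\le C\sqrt{\lambda k^h\cdot\lambda}\le C\delta$. This completes the proof of (i). By (9), $|D_{jj'}|\le C\delta\gamma<\gamma$ at each seed, which is the first claim of (ii).

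*Step 4: reduction to Lemma 5.* Let $Y$ be the left–right block of the average of $g\Delta g^T/\lambda$ over $g\in\mathcal G$. Then $\|Y-\Delta_{LR}/\lambda\|_{\max}\le\xi$. We compare $D_{LR}=-(K\Delta K)_{LR}+Q_{LR}$ with $-\lambda G$.

- By (9) and $Q=-D\Delta K$, we have $\|Q_{LR}\|_{\max}=\|Q_{RL}\|_{\max}\le C\delta\lambda$.
- The matrix $(K\Delta K)_{LR}$ is $K_{LL}\Delta_{LR}K_{RR}$ plus three products that contain $K_{LR}$. Each of these has entries of magnitude at most $(3q)(2\lambda)(\gamma q)$.
- Replacing $\Delta_{LR}$ by $\lambda Y$ in $K_{LL}\Delta_{LR}K_{RR}$ changes each entry by at most $9q^2\xi\lambda$.

Consequently, for small $\delta$,
$$\|D_{LR}/\lambda+G\|_{\max}\le C\delta+18q^{-2}+9q^{-1}\le\eta.\tag{11}$$

Condition (A) follows from (2), since the estimates at the seeds are positive and $2\xi\le\eta$. For (B), consider a pair that is not a seed, so that $K_{ij}=0$. If $D_{ij}=0$, then (11) gives $|G_{ij}|\le\eta$. Otherwise, (2) and (11) give the second alternative with $\varsigma=\operatorname{sign}D_{ij}$. Thus Lemma 5 applies.

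*Step 5: a large false edge.* Let $e$ be the indicator vector of $\mathcal L_h$, a set of $q$ vertices. By Lemma 5 and (11), $|(De)_j|\ge0.29\,q\lambda$ for each of the $qk^h$ vertices $j\in\mathcal R_h$. Hence
$$e^TQe\ge\tfrac12\|De\|_2^2\ge0.04\,q^3\lambda^2k^h.\tag{12}$$

Next fix $i\in\mathcal L_h$. By Step 1, there are three contributions to $\|D_i\|_2^2$.

- By Lemma 5 and (11), $\mathcal R_h$ contributes at most
$$\lambda^2k^h\sum_x\big(2+|f(x)|/\sqrt k\big)^2\le\lambda^2k^h(8q+2qb/k)\le2^{24}q\lambda^2k^h.$$
- By the same two results, $\mathcal R_{h-1}$ contributes at most $bqk^{h-1}(2\eta\lambda)^2\le q\lambda^2k^h$.
- By (10), the left vertices contribute at most $C\lambda^2k^h(k^{-h}+\delta^2)\le\lambda^2k^h$.

Since $Q_{ii}\le4\|D_i\|_2^2$, we obtain $\sum_{i\in\mathcal L_h}Q_{ii}\le2^{27}q^2\lambda^2k^h$. Subtracting this from (12) shows that the off-diagonal entries of $Q$ on $\mathcal L_h\times\mathcal L_h$ sum to at least $q^2\lambda^2k^h$. One of them therefore satisfies $Q_{ii'}\ge\lambda^2k^h$. Finally, $K_{ii'}=0$ and $\|K\Delta K\|_{\max}\le18q^2\lambda$, so (3) gives the second claim of (ii). ∎

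## Appendix D. Proof of Lemma 5

We use the symmetries to reduce $Y$ to a few quantities per level, and then argue by induction on the level. Write $Y_{t,t'}$ and $G_{t,t'}$ for the blocks indexed by $\mathcal L_t\times\mathcal R_{t'}$.

Let $P_t\in\mathbb R^{\mathcal L_t\times\mathcal R_t}$ have entry one when the two vertices have the same address and position, and zero otherwise. From the definitions,
$$P_{t+1}V_t=\sqrt k\,U_tP_t,\qquad P_tV_t^T=U_t^TP_{t+1}/\sqrt k.\tag{13}$$

*Step 1: the form of $Y$.* By (5), $Y$ vanishes outside $\Omega$. Within $\Omega$, relabelings show that its entries do not depend on copy indices. Scalings show that they do not depend on the shared part of the address.

In $Y_{t,t}$, translations at level $t$ show that the entry between positions $x,y$ has the form $F_t(x+y)$. Scalings at level $t$ give $F_t(\zeta x)=F_t(x)$ for $\zeta\in\mathcal A$.

In $Y_{t+1,t}$ and $Y_{t,t+1}$, translations at level $t$ remove the dependence on the position of the level-$t$ vertex. Translations and scalings at level $t+1$ then make the entry a constant multiple of $\chi(a_{t+1}x')$, where $x'$ is the position of the vertex on level $t+1$. Thus, for some scalars $u_t,v_t$,
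$$Y_{t,t}=\mathsf F_tP_t,\qquad Y_{t+1,t}=qu_t\,U_tP_t,\qquad Y_{t,t+1}=\frac{qv_t}{\sqrt k}\,U_t^TP_{t+1},$$
where $\mathsf F_t$ is the symmetric matrix of convolution by $F_t$ within each address.

Define
$$\mu_t=\frac1q\sum_xF_t(x),\qquad\nu_t=\frac{\sqrt k}q\sum_xF_{t+1}(x)\chi(ax)\quad(a\in\mathcal A).$$
By scaling invariance, $\nu_t$ does not depend on $a$. Hence
$$U_t\mathsf F_t=q\mu_tU_t,\qquad\mathsf F_{t+1}U_t=\frac{q\nu_t}{\sqrt k}U_t.\tag{14}$$
Condition (A) gives $|\mu_t|,|u_t|\le1+\eta$. Averaging the definition of $\nu_t$ over $a$ and using Lemma 1,
$$|\nu_t|\le\frac{(1+\eta)\sqrt k}{qb}\sum_x|f(x)|\le\frac{(1+\eta)(1+2s)\sqrt k}q\le10^{-3}.$$

*Step 2: the form of $G$.* Expand $K_{LL}YK_{RR}$ using (13), (14), $U_{t+1}U_t=0$ and $U_tU_t^TU_t=U_t$. The blocks between adjacent levels are
$$G_{t+1,t}=qu'_t\,U_tP_t,\qquad G_{t,t+1}=\frac{qv'_t}{\sqrt k}\,U_t^TP_{t+1},$$
where
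$$u'_t=u_t-\frac{\mu_t+\nu_t}4+\frac{v_t}{16},\qquad v'_t=v_t-\frac{\mu_t+\nu_t}4+\frac{u_t}{16}.\tag{15}$$
For $t\ge1$, the same expansion gives
$$G_{t,t}=\Big(\mathsf F_t+\frac{\theta_{t-1}}{\sqrt k}\,qU_{t-1}U_{t-1}^T+\varphi_t\,qU_t^TU_t\Big)P_t,$$
where
$$\theta_t=\frac{\mu_t}{16}-\frac{u_t+v_t}4,\qquad\varphi_t=\frac{\nu_t}{16}-\frac{u_t+v_t}4\qquad(t<h).$$
The last term of $G_{t,t}$ is absent for $t=h$, and we set $\varphi_h=0$. By (4), the entry of $G_{t,t}$ between positions $x,y$ at a common address is $g_t(x+y)$, where
$$g_t(x)=F_t(x)+\theta_{t-1}\frac{f(x)}{\sqrt k}+\varphi_t.\tag{16}$$

*Step 3: no clipping between adjacent levels.* Apply (B) at a pair in $\mathcal L_t\times\mathcal R_{t+1}$ where the character equals one. The entries of $Y$ and $G$ there are $v_t/\sqrt k$ and $v'_t/\sqrt k$. By (15), they differ by less than $1/2$, which excludes the second alternative of (B). Hence $|v'_t|\le\eta\sqrt k\le10^{-3}$, and (15) gives $|v_t|\le0.32$.

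It follows that $|u'_t-u_t|<1/2$. The same argument on $\mathcal L_{t+1}\times\mathcal R_t$ then gives $|u'_t|\le\eta$. For $t=h-1$, this is the first claim of the lemma.

Adding the two equations in (15), we obtain $|u_t+v_t-\frac8{17}\mu_t|\le0.0024$. Therefore
$$\Big|\theta_t+\frac{15}{272}\mu_t\Big|\le0.0006,\qquad|\theta_t|\le1,\qquad|\varphi_t|\le1.\tag{17}$$

*Step 4: clipping within every level.* We show by induction that $|\mu_t|\ge0.3$. For $t=0$, this follows from the condition on the seeds.

Suppose it holds for some $t<h$. By (17), $\theta_t$ has the sign of $-\mu_t$, and $|\theta_t|\ge1/64$. By Lemma 1, $|f(x)|/\sqrt k\ge2^{12}/3$ for every $x$. The middle term in (16) for $g_{t+1}(x)$ thus has magnitude greater than $21$, while the other two terms total at most $3$. So $|g_{t+1}(x)|>\eta$, and $g_{t+1}(x)$ has the sign of $-\mu_tf(x)$.

The second alternative of (B) must therefore hold, with $\varsigma=\operatorname{sign}(\mu_tf(x))$. Together with (A), this gives
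$$|F_{t+1}(x)-\operatorname{sign}(\mu_tf(x))|\le\eta\qquad\text{for all }x.$$
By Lemma 1, $|\mu_{t+1}|\ge(b-1)/q-\eta\ge0.3$, which completes the induction.

Finally, (16) and (17) give the pointwise bound on $g_h$. Since $\sum_xf(x)=0$ and $\varphi_h=0$, we also have $|\sum_xg_h(x)|=q|\mu_h|\ge0.3\,q$. ∎

## Appendix E. Proof of Lemma 3

Constants in this appendix are absolute. Write $N=N_h$, and let $X\in\mathbb R^{n\times N}$ be the data of the block. We use two standard facts [19]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$. An $n\times m$ standard Gaussian matrix has spectral norm greater than $\sqrt n+\sqrt m+u$ with probability at most $2e^{-u^2/2}$.

Call $X$ *regular* if, for every $i$, the submatrix formed by the columns $\{j:(i,j)\in\Omega\}$ has spectral norm at most $5\sqrt n$. Each such submatrix has at most $2q^2k^h\le n$ columns, and $\|\Sigma\|_2\le2$. Hence $X$ is regular with probability at least $1-2pe^{-n/2}\ge1-p^{-2}$.

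Let $\mathcal T$ be the deterministic set of triples $(X,\lambda,\tau)$ such that $X$ is regular and $(S_\tau,\lambda)$ is tame. The map $X\mapsto Xg^T$ preserves $\mathcal T$ for each $g\in\mathcal G$, and it sends $\widehat W$ to $g\widehat Wg^T$.

We first show that $\widehat W$ is Lipschitz on $\mathcal T$. Take two triples in $\mathcal T$, mark the second with primes, and put $J=\widehat K-\widehat K'$. Monotonicity of the subdifferential gives $\langle J,Z-Z'\rangle\ge0$. Since $\widehat W-\widehat W'=-\widehat WJ\widehat W'$, (2) implies
$$\tfrac14\|J\|_F^2\le-\langle J,\widehat W-\widehat W'\rangle\le|\langle J,S_\tau-S'_{\tau'}\rangle|+N|\lambda-\lambda'|\,\|J\|_F.$$
We have $S_\tau-S'_{\tau'}=\tau(\widehat\Sigma-\widehat\Sigma')+(\tau-\tau')(\widehat\Sigma'-\Sigma)$. Regularity gives $\|\widehat\Sigma'-\Sigma\|_{\max}\le27$. Since $J$ vanishes outside $\Omega$, regularity also gives $\|(X+X')J\|_F\le10\sqrt n\|J\|_F$, column by column. Therefore
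$$|\langle J,\widehat\Sigma-\widehat\Sigma'\rangle|=\frac1n|\langle X-X',(X+X')J\rangle|\le\frac{10}{\sqrt n}\|X-X'\|_F\|J\|_F.$$
Combining these bounds with $\|\widehat W-\widehat W'\|_F\le16\|J\|_F$ yields
$$\|\widehat W-\widehat W'\|_F\le C\Big(\frac{\|X-X'\|_F}{\sqrt n}+N|\lambda-\lambda'|+N|\tau-\tau'|\Big).\tag{18}$$

A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant [20]. Let $\psi_{ij}$ be such an extension of $\widehat W_{ij}$ from $\mathcal T$ to $\mathbb R^{n\times N}\times[0,1]^2$, for the metric on the right side of (18).

For $g\in\mathcal G$, the matrices $X$ and $Xg^T$ have the same distribution. Hence
$$\psi_{ij}(Xg^T,\lambda,\tau)-\psi_{ij}(X,\lambda,\tau)\tag{19}$$
has mean zero. It is a $C/\sqrt n$-Lipschitz function of the standard Gaussian matrix $X\Sigma^{-1/2}$. On $\mathcal T$, it equals $(g\widehat Wg^T-\widehat W)_{ij}$.

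For fixed $(i,j)$, the linear functional $M\mapsto(gMg^T)_{ij}$ takes at most $2N^2$ different forms as $g$ varies. Choose one $g$ for each form. Apply Gaussian concentration to (19), with a union bound over all $(i,j)$, all chosen $g$, and a grid of mesh $p^{-2}$ in $(\lambda,\tau)$. There are at most $8p^8$ events. With probability at least $1-p^{-2}$, all these quantities therefore have magnitude at most $C\sqrt{\log p/n}$. Passing from the grid to an arbitrary $(\lambda,\tau)$ changes (19) by at most $CN/p^2\le C/\sqrt n$. This proves the lemma. ∎

## Appendix F. Proof of Lemma 4

Constants in this appendix are absolute, and $o(1)$ refers to $p\to\infty$ with $\varepsilon$ fixed. We exhibit a test matrix of small spectral norm that correlates with every matrix entrywise close to $\widehat\Sigma$.

Let $m=\lfloor p/4\rfloor$. Take $2m$ isolated variables and divide their data columns by $\sigma$. This gives independent standard Gaussian vectors $x_1,\dots,x_m,y_1,\dots,y_m\in\mathbb R^n$. Put
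$$\theta=\tfrac12\sqrt{\varepsilon\log p},\qquad\beta=P(|N(0,1)|>\theta)=p^{-\varepsilon/8+o(1)},$$
so that $\lambda_0/\sigma^2=\theta/(4\sqrt n)$. Let $\phi(z)=\operatorname{sign}(z)\mathbf 1[|z|>\theta]$ and $\bar x_i=x_i/\|x_i\|_2$, and define the $m\times m$ matrix
$$T_{ij}=\phi(\bar x_i^Ty_j).$$

*Step 1: the norm of $T$.* We separate the linear part of $\phi$ from the remainder, as is usual for thresholded covariance matrices (see, e.g., [21]).

Let $R_{ii'}=\bar x_i^T\bar x_{i'}$. By (1) and the Gaussian norm bound quoted in Appendix E, with probability at least $1-5p^{-2}$,
$$\max_{i\ne i'}|R_{ii'}|\le C\sqrt{\log p/n},\qquad\|R\|_2\le Cm/n.$$
Condition on $x_1,\dots,x_m$ with these properties. The columns of $T$ are then independent and identically distributed, with mean zero.

Let $c_r$ be the coefficients of $\phi$ in the orthonormal Hermite basis. They vanish for even $r$. They also satisfy $\sum_rc_r^2=\beta$ and $0<c_1\le(\theta+1/\theta)\beta\le2\theta\beta$. The covariance matrix $\Psi$ of a column has entries $\sum_rc_r^2R_{ii'}^r$, so $|\Psi_{ii'}-c_1^2R_{ii'}|\le\beta|R_{ii'}|^3$. Hence
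$$\|\Psi\|_2\le C\theta^2\beta^2\frac mn+\beta+C\beta m\Big(\frac{\log p}n\Big)^{3/2}\le C\theta^2\beta^2\frac mn,$$
where the last step uses $p^\varepsilon\le n\le p^{1-\varepsilon}$.

The matrix Chernoff inequality [22] states the following. If independent positive semidefinite $m\times m$ matrices have norm at most $m$, and their sum has expectation of norm at most $\mu$, then the sum has norm at least $6\mu$ with probability at most $m2^{-6\mu/m}$. Apply this to the outer products of the columns of $T$, with $\mu=C\theta^2\beta^2m^2/n$. Here $\mu/m\ge p^{3\varepsilon/4-o(1)}$. The scalar Chernoff inequality applies to the numbers of nonzero entries in the columns, which are independent, lie in $[0,m]$, and have mean $\beta m$. Together they show that, with probability at least $1-p^{-2}$,
$$\|T\|_2\le L:=\frac{C_2\theta\beta m}{\sqrt n},\qquad\sum_{i,j}|T_{ij}|\ge\frac{\beta m^2}2,\tag{20}$$
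for an absolute constant $C_2\ge1$.

*Step 2: the error on the diagonal.* Assume (1) and (20), and let $\lambda\le\lambda_0$. Let $W$ be the principal submatrix of $\widehat W/\sigma^2$ on the $2m$ chosen variables. By (1) and (2), $\operatorname{tr}W=2m(1+o(1))$. Whenever $T_{ij}\ne0$, they also give
$$T_{ij}W_{i,m+j}\ge\frac{\theta\|x_i\|_2}n-\frac\theta{4\sqrt n}\ge\frac\theta{2\sqrt n}.$$
Set $t=1/(6C_2)$ and
$$M=\frac tL\begin{bmatrix}0&T\\T^T&0\end{bmatrix}.$$
Then $\operatorname{tr}M=0$, $\|M\|_2\le t$, and $\langle W,M\rangle\ge tm/(2C_2)$. Expanding $\|W^{1/2}(I-M)-W^{-1/2}\|_F^2\ge0$ gives
$$\operatorname{tr}W^{-1}\ge4m-(1+t^2)\operatorname{tr}W+2\langle W,M\rangle\ge2m+\frac m{9C_2^2}-o(m).$$
For large $p$, some diagonal entry of $W^{-1}$ is therefore at least $1+c_0$, where $c_0=1/(20C_2^2)$.

By the Schur complement formula, $W^{-1}$ is dominated in the positive semidefinite order by the corresponding principal submatrix of $\sigma^2\widehat K_\lambda$. Hence $(\widehat K_\lambda)_{ii}\ge(1+c_0)/\sigma^2$ for some isolated variable $i$, whereas $K_{ii}=1/\sigma^2$. ∎
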